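\documentclass[12pt,english]{article}
\usepackage[round]{natbib}
\usepackage{babel}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage[colorlinks=true,linkcolor=purple,urlcolor=blue,citecolor=blue]{hyperref}
\usepackage{setspace}
\usepackage{mathptmx}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cco}{\overline{\mathrm{co}}\,}
\newcommand{\BR}{\mathrm{BR}}

\begin{document}

\title{The Limits of Nested Removal of Strictly Dominated Strategies in Supermodular Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{crescenzi} states that nested and universal removal of strategies that are strictly dominated by pure strategies are equivalent in all quasisupermodular games. We show that this is false, even for supermodular games, and we ask how much of it can be kept. Every game with finitely many players and a non-empty universal outcome has the same elimination sequences as a supermodular game with two extra strategies per player, which are never removed. Given a complete lattice with a strictly increasing and order continuous valuation, the two procedures agree in all quasisupermodular games on that lattice if and only if the lattice is compact in the metric induced by the valuation. The nested procedure can also miss the largest Nash equilibrium, in the sense that the join of its outcome can be strictly dominated in a supermodular game that is dominance solvable in two rounds. Finally, we study the ex ante form of two-player, two-action Bayesian games with atomless types and bounded payoffs. The nested procedure can be order dependent there despite strategic complementarities, but it always yields the universal outcome if the prior is absolutely continuous with respect to the product of its marginals.

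\bigskip

JEL CLASSIFICATION: C70, C72
\end{abstract}

\newpage
\onehalfspacing

\section{Introduction}
When strictly dominated strategies are removed one round after another, one has to decide whether a discarded strategy can still be used to discard others. The \textit{universal} procedure allows this and the \textit{nested} procedure forbids it. In infinite games the decision matters: the outcome of the universal procedure never depends on the order of removal \citep{chen}, while that of the nested procedure may \citep{dufwenberg}. \citet{crescenzi} characterizes the games in which the two procedures are equivalent, and he names two classes of infinite games that meet his criterion. One consists of games with compact strategy spaces and upper semicontinuous payoffs. The other consists of quasisupermodular games on arbitrary complete lattices, and it includes the supermodular games of \citet{mr}.

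The second class is of particular interest, because its definition involves only order and because iterated dominance is a standard way of bounding its equilibria. Do strategic complementarities make the nested procedure safe in games where compactness does not? We show that, without further assumptions on the strategy lattices, they do not make it safe at all. In particular, part 3) of Proposition 1 in \citet{crescenzi} is false. We then find assumptions under which it is true, and we show that, within a broad class of lattices, they cannot be weakened.

The failure can be seen in a small game. Player 2 chooses Low or High and is always indifferent. Player 1 chooses $\bot$, $\top$, or a number $a\in(0,1)$, and her payoffs are as follows.
\begin{equation}\label{eq:intro}
\begin{array}{c|cc}
 & \text{Low} & \text{High}\\ \hline
\top & 0 & 2\\
a\in(0,1) & a & a\\
\bot & 2 & 0
\end{array}
\end{equation}
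Order her strategies by placing $\bot$ below everything and $\top$ above everything, with distinct numbers left incomparable. This is a complete lattice. Its chains are finite, so every function on it is order continuous. Her payoff is supermodular because $2+0\geq a+b$, and it has increasing differences because $-2\leq 0\leq 2$. Thus the game is supermodular. The universal procedure removes all the numbers. The nested procedure can do the same, but it can also remove all the numbers other than $1/2$, after which it is stuck.

Our first result (Theorem \ref{thm:embed}) shows that this example is not special. Take any game with finitely many players and a non-empty universal outcome. After rescaling payoffs and giving each player two more strategies, one obtains a supermodular game in which the new strategies always survive and the old ones can be removed in exactly the same orders as before. Hence every way in which the two procedures can differ in such games also occurs in supermodular games.

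Our main result (Theorem \ref{thm:metric}) identifies the lattices that are responsible. We consider complete lattices that carry a strictly increasing and order continuous valuation, such as the sum of coordinates on a Euclidean box, the integral on a lattice of functions, or the dimension on a lattice of subspaces. A valuation induces a metric. If the lattice is compact in this metric, the two procedures have the same elimination sequences in every quasisupermodular game played on it. If it is not compact, the nested procedure is order dependent in some supermodular game played on it, and the game can be taken to be symmetric, with two players and a common Lipschitz payoff function. On these lattices, therefore, the equivalence holds for all quasisupermodular games only when it already follows from compactness. The equivalence also holds on lattices whose interval topology is Hausdorff (Proposition \ref{prop:repair}), so applications with Euclidean strategy spaces are unaffected.

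One might hope that the strategies wrongly left by the nested procedure at least lie between the smallest and the largest Nash equilibrium. They need not. In Proposition \ref{prop:extremal} we construct supermodular games in which two rounds of elimination leave only the least strategy profile, while the join of one nested outcome is the greatest strategy profile.

Non-compact lattices arise naturally as strategy spaces of Bayesian games. In Theorem \ref{thm:bayes} we consider the ex ante form of such games with two players, two actions, atomless type distributions and bounded payoffs. We give a game with strategic complementarities in which the nested procedure is order dependent. Its prior has a singular part, and this is unavoidable: when the prior is absolutely continuous with respect to the product of its marginals, the two procedures have the same outcome, with or without complementarities.

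\paragraph*{Related work.} The closest paper is \citet{crescenzi}, whose framework we adopt. Other sufficient conditions for the order independence of nested removal are given by \citet{dufwenberg} and \citet{luo}. The game \eqref{eq:intro} adds two strategies to the one-player game on $(0,1)$ used by \citet{dufwenberg}, \citet{chen} and \citet{crescenzi}.

Crescenzi's argument for quasisupermodular games relies on Theorem A3 of \citet{ms}. \citet[Example 4.4]{yua} shows that this theorem is false, using an infinite antichain with a top and a bottom added, which is the lattice in \eqref{eq:intro}. Earlier, \citet{kukushkin} had refuted the preceding Theorem A2. Yu also proves that the existence of maximizers and of extremal equilibria does not depend on Theorem A3. That paper does not study iterated dominance, so it leaves open whether the equivalence of the two procedures can be rescued in the same way. We show that it cannot.

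Theorem \ref{thm:embed} is in the spirit of \citet{echenique}, who shows that complementarities are a weak restriction when the order on strategies can be chosen freely. Bayesian games were first analyzed as supermodular games by \citet{vives}. Our Bayesian example uses an ergodic information structure, a device with which \citet{simon} and \citet{hellman} rule out measurable equilibria. The absolute continuity condition is due to \citet{mw}, and our use of it combines the minimax argument of \citet{pearce} with purification as in \citet{dww}.

\paragraph*{Paper structure.} Section \ref{sec:model} contains the definitions. Section \ref{sec:results} contains the results on general lattices, followed by examples. Section \ref{sec:bayes} is about Bayesian games. Section \ref{sec:discuss} locates the error in the earlier argument and comments on the scope of our results. The longer proofs are in the Appendix.

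\section{Model}\label{sec:model}
\subsection{Reductions and elimination sequences}
A game $\Gamma=(I,(A_i)_{i\in I},(u_i)_{i\in I})$ has at least two players, non-empty strategy sets $A_i$, and real-valued payoff functions $u_i$ on $A=\prod_{i}A_i$. A \textbf{reduction} is a set $R=\prod_i R_i$ with $R_i\subseteq A_i$. For non-empty $R_{-i}$, we write $a_i\prec_{R_{-i}}b_i$, and say that $b_i$ \textbf{dominates} $a_i$ relative to $R_{-i}$, if $u_i(a_i,a_{-i})<u_i(b_i,a_{-i})$ for every $a_{-i}\in R_{-i}$. Only pure strategies can dominate.

Let $S\subseteq R$ be reductions. Then $S$ is a \textbf{universal reduction} of $R$ if, for all $i$, each strategy in $R_i\setminus S_i$ is dominated relative to $R_{-i}$ by some strategy in $A_i$. It is a \textbf{nested reduction} of $R$ if the dominating strategies can be found in $R_i$. A nested (universal) \textbf{elimination sequence} is an ordinal-indexed sequence of reductions that starts at $A$, passes to a nested (universal) reduction at each successor ordinal, takes the intersection at each limit ordinal, and reaches a reduction with no proper nested (universal) reduction. This last set is the \textbf{maximal reduction}, or outcome, of the sequence. Any finite number of steps from $A$ can be continued to an elimination sequence.

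We denote the two classes of sequences by $\mathcal{E}^n$ and $\mathcal{E}^u$, and their sets of maximal reductions by $\mathbf{\hat{R}}^n$ and $\mathbf{\hat{R}}^u$. A class is \textbf{order independent} if it has only one maximal reduction. The class $\mathcal{E}^u$ always is \citep[Theorem 1]{chen}, and we write $\hat{R}^u$ for its maximal reduction.

Call a non-empty reduction $C$ \textbf{self-supporting} if, for all $i$, no strategy in $C_i$ is dominated relative to $C_{-i}$ by a strategy in $A_i$. By transfinite induction, a self-supporting reduction is contained in every term of every elimination sequence. If $\hat{R}^u$ is non-empty, then it is self-supporting. Hence $\hat{R}^u$ is contained in every maximal nested reduction.

A reduction $R$ is \textbf{completely bounded} if, relative to $R_{-i}$, every strategy in $R_i$ that is dominated by a strategy in $A_i$ is dominated by one that is itself undominated in $A_i$, for all $i$. We use the following result.

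\begin{fact}[{\citealp[Corollary 1 and part 2) of Proposition 1]{crescenzi}}]\label{fact:compact}
Suppose every $A_i$ has a compact topology in which $u_i(\cdot,a_{-i})$ is upper semicontinuous for all $a_{-i}$. Then all reductions are completely bounded and $\mathcal{E}^n=\mathcal{E}^u$.
\end{fact}

\subsection{Lattices and complementarities}
Let $L$ be a complete lattice with least element $\bot$ and greatest element $\top$. A function $f:L\to\mathbb{R}$ is \textbf{supermodular} if
\[
\Delta f(x,y):=f(x\vee y)+f(x\wedge y)-f(x)-f(y)\geq 0\quad\text{for all }x,y\in L.
\]
It is \textbf{quasisupermodular} if $f(x)\geq f(x\wedge y)$ implies $f(x\vee y)\geq f(y)$, and the same holds with strict inequalities. It is \textbf{order upper semicontinuous} if each set $\{f\geq c\}$ contains the supremum and the infimum of each of its non-empty chains.\footnote{This is equivalent to the definition in \citet{mr}; see \citet[Proposition 3.5]{yua}.} It is \textbf{order continuous} if both $f$ and $-f$ are order upper semicontinuous.

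\begin{fact}[{\citealp[Theorem 5.4]{yua}}]\label{fact:max}
A quasisupermodular and order upper semicontinuous function on a complete lattice attains its maximum, and its set of maximizers has a greatest element.
\end{fact}

Suppose all strategy sets of a game are complete lattices and each $u_i$ is order upper semicontinuous in $a_i$. The game is \textbf{quasisupermodular} if each $u_i$ is quasisupermodular in $a_i$ and has the single crossing property: for $a_i\leq b_i$, if $u_i(b_i,a_{-i})-u_i(a_i,a_{-i})$ is non-negative (positive), it remains so when $a_{-i}$ increases. The game is \textbf{supermodular} \citep{mr} if each $u_i$ is bounded above, supermodular in $a_i$, order continuous in $a_{-i}$, and has increasing differences, meaning that the difference just mentioned is non-decreasing in $a_{-i}$. Supermodular games are quasisupermodular. A game is \textbf{played on $L$} if $A_i=L$ for all $i$.

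The \textbf{interval topology} of $L$ is the coarsest topology in which all intervals $[a,b]$ are closed. It is compact \citep{frink} but need not be Hausdorff. Many lattices also have a natural metric.

\begin{definition}\label{def:valued}
A \textbf{valued lattice} is a complete lattice $L$ with a strictly increasing and order continuous function $v:L\to\mathbb{R}$ such that $\Delta v(x,y)=0$ for all $x,y\in L$. The function $v$ is its \textbf{valuation}, and its metric is $d(x,y)=v(x\vee y)-v(x\wedge y)$. We call $L$ \textbf{compact} if $(L,d)$ is compact.
\end{definition}

It is classical \citep[Chapter X]{birkhoff} that $d$ is a metric and that
\begin{equation}\label{eq:birkhoff}
d(x\vee z,y\vee z)+d(x\wedge z,y\wedge z)\leq d(x,y)\quad\text{for all }x,y,z\in L.
\end{equation}
Since $v$ is order continuous, a non-empty chain has points arbitrarily close to its supremum and to its infimum. Hence every $d$-continuous function is order continuous.

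\section{Results}\label{sec:results}
We begin with games on unrestricted lattices. Given a non-empty reduction $R$, let $R^+=\prod_i(R_i\cup\{\bot,\top\})$, where $\bot$ and $\top$ are two new strategies.

\begin{theorem}\label{thm:embed}
Let $\Gamma$ be a game with finitely many players and $\hat{R}^u\neq\emptyset$. There is a supermodular game $\Gamma^+$, with set of strategy profiles $A^+$, such that $\langle R^\alpha\rangle\mapsto\langle (R^\alpha)^+\rangle$ is a bijection between the nested elimination sequences of $\Gamma$ and those of $\Gamma^+$, and also between their universal elimination sequences.
\end{theorem}
\begin{proof}
A strictly increasing transformation of payoffs does not affect dominance, so we may assume that every $u_i$ takes values in $(0,1)$. Fix $a^*\in\hat{R}^u$. Order $A_i\cup\{\bot,\top\}$ by $\bot<a_i<\top$ for all $a_i\in A_i$, with no other strict comparisons. Let $h(\bot)=-1$, $h(\top)=1$ and $h=0$ on $A_i$, and put $s(a_{-i})=\sum_{j\neq i}h(a_j)$. Let $\pi(a_{-i})$ be the profile obtained from $a_{-i}$ by replacing each $a_j\in\{\bot,\top\}$ with $a_j^*$. Define
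\[
u_i^+(a_i,a_{-i})=\begin{dcases}
u_i(a_i,\pi(a_{-i})) & \text{if } a_i\in A_i\\
1+h(a_i)s(a_{-i}) & \text{if } a_i\in\{\bot,\top\}.
\end{dcases}
\]

These payoffs are bounded, and they are order continuous because all chains in $A^+$ are finite. Two incomparable strategies have meet $\bot$ and join $\top$, whose payoffs add up to $2$. This gives supermodularity. If $a_{-i}$ strictly increases, then $s(a_{-i})$ rises by at least $1$. The payoff of $\bot$ then falls by at least $1$, that of $\top$ rises by at least $1$, and that of any other strategy moves by less than $1$. This gives increasing differences.

Now let $R\supseteq\hat{R}^u$ be a reduction of $\Gamma$. When all opponents play $\top$, the strategy $\top$ yields the highest payoff and $\bot$ the lowest, and the reverse holds when they all play $\bot$. So, relative to $R^+_{-i}$, the new strategies neither dominate nor are dominated. Since $a^*\in R$, we have $\pi(R^+_{-i})=R_{-i}$. Therefore dominance between old strategies relative to $R^+_{-i}$ is the same as dominance in $\Gamma$ relative to $R_{-i}$. It follows that the nested (universal) reductions of $R^+$ are exactly the sets $S^+$ with $S$ a nested (universal) reduction of $R$. Every such $S$ again contains $\hat{R}^u$, and the map $R\mapsto R^+$ preserves intersections of reductions that contain $\hat{R}^u$. The claim follows by transfinite induction.
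\end{proof}

The assumption $\hat{R}^u\neq\emptyset$ holds, for instance, whenever $\Gamma$ has a pure Nash equilibrium.

By Theorem \ref{thm:embed}, the equivalence can hold for all quasisupermodular games only on a restricted class of lattices. The next lemma is what we use in place of Theorem A3 of \citet{ms}. Like their argument, it is based on monotone selections.

\begin{lemma}\label{lemma:intervals}
Let $f$ be quasisupermodular and order upper semicontinuous on a complete lattice, and let $Q=\{f\geq c\}$. Consider a non-empty family of intervals $[a_k,b_k]$ such that the intersection of any two contains a third. If each of these intervals meets $Q$, then their intersection meets $Q$.
\end{lemma}
\begin{proof}
For $a\leq b$, let $m(a,b)$ be the greatest maximizer of $f$ on $[a,b]$, which exists by Fact \ref{fact:max}. The map $m$ is non-decreasing. Indeed, let $a\leq a'$ and $b\leq b'$, and put $x=m(a,b)$ and $x'=m(a',b')$. Since $x\wedge x'\in[a,b]$, we have $f(x)\geq f(x\wedge x')$, and hence $f(x\vee x')\geq f(x')$. Since $x\vee x'\in[a',b']$, this forces $x\leq x'$.

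A subset of a complete lattice that is closed under suprema of non-empty chains is closed under suprema of non-empty upward directed sets, and dually for infima \citep[see][]{markowsky}. This applies to $Q$. For all $k$ and $l$, the interval $[a_k,b_l]$ contains a member of the family, so $m(a_k,b_l)\in Q$. For fixed $k$ these points form a downward directed set, so $z_k:=\inf_l m(a_k,b_l)$ is in $Q$. The points $z_k$ form an upward directed set, so $z:=\sup_k z_k$ is in $Q$. Finally, $a_k\leq z_k\leq b_l$ for all $k$ and $l$, so $z$ lies in every interval of the family.
\end{proof}

\begin{proposition}\label{prop:repair}
Let $\Gamma$ be a quasisupermodular game in which each strategy lattice satisfies one of the following:
\begin{itemize}
\item[1)] Its interval topology is Hausdorff;
\item[2)] It is a compact valued lattice.
\end{itemize}
Then all reductions of $\Gamma$ are completely bounded and $\mathcal{E}^n=\mathcal{E}^u$.
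\end{proposition}
\begin{proof}
See Appendix \ref{app:repair}.
\end{proof}

The proof shows that these games satisfy the hypothesis of Fact \ref{fact:compact}. Our main result is that, among valued lattices, the conclusion extends no further.

\begin{theorem}\label{thm:metric}
For a valued lattice $L$, the following statements are equivalent:
\begin{enumerate}
\item[1)] $L$ is compact;
\item[2)] $\mathcal{E}^n=\mathcal{E}^u$ in every quasisupermodular game played on $L$;
\item[3)] $\mathcal{E}^n$ is order independent in every symmetric two-player supermodular game played on $L$ in which the players have a common Lipschitz payoff function.
\end{enumerate}
\end{theorem}

The difficulty is to build a counterexample on a lattice about which we know only that it is not compact. We place a small bump of payoff around each point of a uniformly separated sequence, with each bump slightly larger than the one before. The bumps are not supermodular, but a fixed convex function of the valuation makes up for all of them at once. The next lemma records the result.

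\begin{lemma}\label{lemma:bumps}
Let $L$ be a non-compact valued lattice, normalized so that $v(\bot)=0$ and $v(\top)=1$. There is a $1$-Lipschitz function $g:L\to[0,1]$, not identically zero, such that
\[
w(x,t):=g(x)+2\big(v(x)+t-1\big)^2,\qquad x\in L,\ t\in[0,1],
\]
has the following properties:
\begin{itemize}
\item[a)] $w$ is supermodular in $x$ and has increasing differences in $(x,t)$;
\item[b)] $\bot$ is the unique maximizer of $w(\cdot,0)$, and $\top$ is the unique maximizer of $w(\cdot,1)$;
\item[c)] If $g(x)>0$, there is an $x'\in L$ such that $w(x',t)>w(x,t)$ for all $t\in[0,1]$;
\item[d)] For all $x,x'\in L$, there is a $t\in\{0,1\}$ such that $w(x',t)-w(x,t)\leq g(x')-g(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:bumps}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:metric}]\leavevmode
\begin{itemize}
\item $\bm{1)\implies 2).}$ This is part of Proposition \ref{prop:repair}.
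\item $\bm{2)\implies 3).}$ Supermodular games are quasisupermodular, and $\mathcal{E}^u$ is order independent.
\item $\bm{3)\implies 1).}$ Suppose $L$ is not compact. Take $g$ and $w$ from Lemma \ref{lemma:bumps} and give both players the payoff
\[
u(x,y)=g(x)+g(y)+2\big(v(x)+v(y)-1\big)^2=w(x,v(y))+g(y).
\]
This function is symmetric, bounded and Lipschitz, and the game is supermodular by a). By b), the reduction $\{\bot,\top\}\times\{\bot,\top\}$ is self-supporting.

Let $G=\{g>0\}$ and fix $x^*\in G$. By c), every strategy in $G$ is dominated from the start. Hence a nested sequence can begin by removing all of $G$ for player 1, and its maximal reduction then omits $x^*$. Another nested sequence begins by removing $G\setminus\{x^*\}$. Player 2 retains $\bot$ and $\top$ throughout. So, by d), any strategy $x'$ that dominates $x^*$ at any stage has $g(x')>g(x^*)$. All such strategies were removed in the first round, and $x^*$ therefore survives. Thus $\mathcal{E}^n$ is order dependent.\qedhere
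\end{itemize}
\end{proof}

In a supermodular game, the join and meet of the serially undominated profiles are the largest and smallest Nash equilibria \citep{mr}. In the games constructed so far, the least and greatest profiles are equilibria, so every nested outcome still has the correct join and meet. One extra binary choice is enough to destroy this property.

\begin{proposition}\label{prop:extremal}
Let $L$ be a non-compact valued lattice. There is a symmetric two-player supermodular game played on $L\times\{0,1\}$ such that:
\begin{itemize}
\item[1)] Two rounds of elimination can reduce the game to its least strategy profile, which is its only pure Nash equilibrium;
\item[2)] The join of some maximal nested reduction is the greatest strategy profile, which consists of dominated strategies.
\end{itemize}
\end{proposition}
\begin{proof}
Take $g$, $w$, $G$ and $x^*$ as in the previous proof. A player who chooses $(x,e)$ against $(y,t)$ receives
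\[
w(x,t)-g(x^*)\,e.
\]
The game is supermodular by a) and the continuity of $w$. Each $(x,1)$ is dominated by $(x,0)$. Once these strategies are removed, b) implies that $(\bot,0)$ dominates all the others. Pure Nash equilibria are self-supporting, so 1) follows.

By c), a nested sequence can instead begin by removing, for both players, all of $G\times\{0,1\}$ except $(x^*,1)$. By b) and c), neither $\bot$ nor $\top$ is in $G$. So both players still have the three strategies $(\bot,0)$, $(\top,0)$ and $(x^*,1)$. As long as this is the case, none of the three can be removed. The first is a best response to itself, and the second is a best response to the third. If $(x',e)$ dominates the third, then $w(x',t)-w(x^*,t)>-g(x^*)$ for both $t=0$ and $t=1$. By d), this gives $g(x')>0$, so $(x',e)$ was removed in the first round. By induction, all three strategies survive. Their join is $(\top,1)$.
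\end{proof}

\subsection{Examples}

\begin{example}[Lattices on which the equivalence holds]
A subcomplete sublattice of a product of complete chains has a Hausdorff interval topology, since that topology is inherited from the product \citep[Lemma 2.10]{yub}. Thus Proposition \ref{prop:repair} covers compact sublattices of $\mathbb{R}^k$ and cubes $[0,1]^J$ for any index set $J$. It also covers the non-decreasing functions from $[0,1]$ to $[0,1]$, identified when they agree almost everywhere. Here $v(x)=\int x$ is a valuation, $d$ is the $L^1$ distance, and compactness follows from Helly's selection theorem.
\end{example}

\begin{example}[Lattices of finite height]
The lattice in \eqref{eq:intro} has the valuation that equals $0$ at $\bot$, $1$ at $\top$ and $1/2$ elsewhere. The linear subspaces of $\mathbb{R}^k$, with $k\geq2$, form a complete lattice under inclusion, and dimension is a valuation on it. Both metric spaces are infinite and discrete, so the equivalence fails on both lattices.
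\end{example}

\begin{example}[Type-contingent choices]\label{ex:measure}
Let $L$ consist of the measurable maps from a probability space to $\{0,1\}$, identified when they agree almost surely, and let $v$ be the expectation. If the space is purely atomic, then $L$ is compact. Otherwise, let $c>0$ be the probability of its atomless part. Infinitely many conditionally independent halves of that part are at distance $c/2$ from one another. By Theorem \ref{thm:metric}, the two procedures are equivalent in all quasisupermodular games played on $L$ if and only if the space is purely atomic.
\end{example}

\section{Bayesian games with two actions}\label{sec:bayes}
The lattices in Example \ref{ex:measure} are strategy spaces of Bayesian games. But the payoffs used in Theorem \ref{thm:metric} are not expected payoffs, since they are not additive across types. In this section we ask whether the failure persists under expected utility.

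\begin{definition}
A \textbf{binary Bayesian game} has two players with actions $0$ and $1$, standard Borel type spaces $T_1$ and $T_2$, a common prior $\mu$ on $T_1\times T_2$ with atomless marginals $\mu_1$ and $\mu_2$, and bounded measurable payoffs that depend on both actions and both types. We identify it with its ex ante form, in which $A_i$ is the set of measurable maps from $T_i$ to $\{0,1\}$, modulo $\mu_i$-null sets, and $u_i$ is the expected payoff. It has \textbf{strategic complementarities} if, at every type profile, each player's gain from choosing $1$ rather than $0$ is non-decreasing in the other player's action.
\end{definition}

Expected payoffs are Lipschitz in the $L^1$ metric and satisfy $\Delta u_i=0$ in the player's own strategy. Under strategic complementarities they also have increasing differences, so the ex ante form is a supermodular game.

\begin{theorem}\label{thm:bayes}
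\leavevmode
\begin{enumerate}
\item[1)] There is a binary Bayesian game with strategic complementarities, whose ex post payoffs take finitely many values, in which $\mathcal{E}^n$ is order dependent.
\item[2)] In every binary Bayesian game in which $\mu$ is absolutely continuous with respect to $\mu_1\otimes\mu_2$, we have $\mathbf{\hat{R}}^n=\mathbf{\hat{R}}^u$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app:bayes1} and \ref{app:bayes2}.
\end{proof}

The game in part 1) is built on the following fact. A measurable subset of the circle that is disjoint from its image under an irrational rotation can have measure arbitrarily close to $1/2$, but never equal to $1/2$. We use this twice. For player 2, one round of elimination makes a certain coefficient in player 1's payoff positive without bounding it away from zero. For player 1, the strategies that then dominate a given strategy correspond to such subsets of the circle, and a larger subset dominates a smaller one. As there is no largest subset, all of them can be removed at once.

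Part 2) does not conflict with Theorem \ref{thm:metric}, because it restricts the payoffs and not only the lattice. Note also that it asserts equality of outcomes, which is weaker than $\mathcal{E}^n=\mathcal{E}^u$.

\section{Discussion}\label{sec:discuss}
\subsection{Where the earlier argument fails}
Theorem A3 of \citet{ms} asserts that a quasisupermodular and order upper semicontinuous function on a complete lattice is upper semicontinuous in the interval topology. \citet{crescenzi} combines it with the compactness of that topology and Fact \ref{fact:compact}. The deduction is valid, and the error lies in the cited theorem. In \eqref{eq:intro}, the proper closed subsets of player 1's lattice are finite, so the set of strategies that earn at least $1/2$ against Low is not closed.

Lemma \ref{lemma:intervals} shows what is true in general. An ultrafilter that contains an upper level set has \textit{some} limit in that set. If the interval topology is not Hausdorff, this limit can depend on the function. For numbers tending to $1$ in \eqref{eq:intro}, the limit that earns at least $1$ is $\bot$ against Low and $\top$ against High. This is enough for the existence of best responses, which involves one profile of the opponents at a time. Complete boundedness needs one strategy that works against all profiles together. The general characterizations in \citet[Theorems 1--3]{crescenzi} do not use Theorem A3.

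\subsection{Scope of the results}
\paragraph*{The procedure of Gilboa, Kalai and Zemel.} \citet{gkz} require the dominating strategy to survive the round in which it is used. With transfinite sequences, their procedure has the same maximal reductions as the nested one \citep[Theorem 3]{crescenzi}. It is therefore order dependent in all our counterexamples.

\paragraph*{Mixed strategies.} Our theorems concern dominance by pure strategies. In \eqref{eq:intro}, an equal mixture of $\bot$ and $\top$ would dominate every number. For quasisupermodular games, however, mixtures do not restore order independence. Replace the two zeros in \eqref{eq:intro} with $-2$. The game is still quasisupermodular, because player 1's payoff is strictly monotone in her own strategy in each column and has increasing differences. No mixture of $\bot$, $1/2$ and $\top$ now dominates any of these three strategies.

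\paragraph*{Other lattices.} Theorem \ref{thm:metric} is a characterization only within the class of valued lattices. We do not have one for complete lattices that have neither a valuation as in Definition \ref{def:valued} nor a Hausdorff interval topology.

\newpage
\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:repair}}\label{app:repair}
Fix a player $i$, a profile $a_{-i}$ and a number $c$. Let $L=A_i$ and $Q=\{x\in L:u_i(x,a_{-i})\geq c\}$. By Fact \ref{fact:compact}, it is enough to show that $Q$ is closed in the interval topology in case 1), and in the metric topology in case 2).
\begin{itemize}
\item[1)] Let $z$ be in the closure of $Q$, and take an ultrafilter $\mathcal{U}$ on $L$ that contains $Q$ and converges to $z$. The intervals that belong to $\mathcal{U}$ are closed under finite intersections, and each of them meets $Q$. By Lemma \ref{lemma:intervals}, some $z'\in Q$ lies in all of them. If an interval does not contain $z'$, then it is not in $\mathcal{U}$, so its complement is. Complements of intervals form a subbase, so $\mathcal{U}$ converges to $z'$. Limits are unique in a Hausdorff space, and hence $z=z'\in Q$.

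\item[2)] Let $z$ be in the closure of $Q$, and take $x_n\in Q$ with $d(x_n,z)\leq 2^{-n}$. Put
\[
a_n=z\wedge\inf_{m\geq n}x_m,\qquad b_n=z\vee\sup_{m\geq n}x_m.
\]
For every $y\geq z$, inequality \eqref{eq:birkhoff} gives $v(y\vee x_m)-v(y)=d(y\vee x_m,y\vee z)\leq 2^{-m}$. Joining $x_n,x_{n+1},\dots$ to $z$ one at a time and using the order continuity of $v$, we obtain $v(b_n)\leq v(z)+2^{1-n}$. Since $v$ is strictly increasing, $\inf_n b_n=z$. Dually, $\sup_n a_n=z$. The intervals $[a_n,b_n]$ decrease, each meets $Q$, and their intersection is $\{z\}$. Lemma \ref{lemma:intervals} gives $z\in Q$.\qed
\end{itemize}

\subsection{Proof of Lemma \ref{lemma:bumps}}\label{app:bumps}
We first construct $g$, then prove a), and then prove the other three properties.

\paragraph{Part 1)} The space $(L,d)$ is complete. To see this, suppose $d(y_n,y_{n+1})\leq 2^{-n}$ for all $n$, and let $b_n=\sup_{m\geq n}y_m$. For every $y\geq y_m$, inequality \eqref{eq:birkhoff} gives $v(y\vee y_{m+1})-v(y)\leq 2^{-m}$. By order continuity, $d(b_n,y_n)\leq 2^{1-n}$ and $b_n$ converges to $\inf_m b_m$. Hence $y_n$ converges.

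As $L$ is complete but not compact, it is not totally bounded. So there are $r>0$ and points $x_1,x_2,\dots$ with $d(x_n,x_m)\geq 2r$ whenever $n\neq m$. Since $d\leq1$, we have $2r\leq 1$. For $n\geq1$, let
\[
r_n=r(1-2^{-n}),\qquad \delta_n=\frac{r_{n+1}-r_n}{2},\qquad S_n=\big\{\big(v(x),d(x,x_n)\big):x\in L\big\}\subseteq[0,1]^2.
\]
The non-empty subsets of $[0,1]^2$ are totally bounded in the Hausdorff distance. After replacing $(x_n)$ with a subsequence, we may therefore assume that the Hausdorff distance between $S_n$ and $S_{n+1}$ is less than $\delta_n^2/4$ for all $n$. Thus, for every $n$ and every $x\in L$, there is an $x'\in L$ such that
\begin{equation}\label{eq:match}
|v(x')-v(x)|\leq\delta_n^2/4\qquad\text{and}\qquad d(x',x_{n+1})\leq d(x,x_n)+\delta_n.
\end{equation}

Let $\varphi(s)=(\max\{s,0\})^2$, and define
\[
g_n(x)=\varphi\big(r_n-d(x,x_n)\big),\qquad g=\sum_{n\geq1}g_n.
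\]
At each point at most one $g_n$ is positive, so $g=\sup_n g_n$. Each $g_n$ is $2r$-Lipschitz and takes values in $[0,r^2]$. Hence $g$ is $1$-Lipschitz with values in $[0,1]$, and $g(x_1)>0$.

\paragraph{Part 2)} Fix $x,y\in L$, and put $p=v(x)-v(x\wedge y)$ and $q=v(y)-v(x\wedge y)$. Fix $n$ and write
\[
H(z)=r_n-d(z,x_n)=r_n-v(x_n)-v(z)+2v(z\wedge x_n).
\]
In any lattice, $(x\vee y)\wedge x_n\geq(x\wedge x_n)\vee(y\wedge x_n)$. Since $v$ is increasing and $\Delta v=0$, it follows that
\[
v\big((x\vee y)\wedge x_n\big)+v(x\wedge y\wedge x_n)\geq v(x\wedge x_n)+v(y\wedge x_n).
\]
Hence $H$ is supermodular. Let $s=H(x\wedge y)$, $\alpha=H(x)-s$ and $\beta=H(y)-s$. Then $H(x\vee y)\geq s+\alpha+\beta$. Since $H$ is $1$-Lipschitz, $|\alpha|\leq p$ and $|\beta|\leq q$. The function $\varphi$ is non-decreasing and its derivative is $2$-Lipschitz, so
\begin{align*}
\Delta g_n(x,y)&\geq\varphi(s+\alpha+\beta)+\varphi(s)-\varphi(s+\alpha)-\varphi(s+\beta)\\
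&=\int_0^\alpha\big[\varphi'(s+\beta+\xi)-\varphi'(s+\xi)\big]\,\mathrm{d}\xi\;\geq\;-2pq.
\end{align*}
For all but at most two indices $n$ we have $g_n(x)=g_n(y)=0$, and then $\Delta g_n(x,y)\geq0$. Therefore $\Delta g(x,y)\geq-4pq$. On the other hand, $v(x\vee y)=v(x\wedge y)+p+q$, which gives $\Delta(v^2)(x,y)=2pq$. So $g+2v^2$ is supermodular. Property a) now follows from
\[
w(x,t)=g(x)+2v(x)^2+4(t-1)v(x)+2(t-1)^2.
\]

\paragraph{Part 3)} Since $g$ is $1$-Lipschitz and $d(x,\bot)=v(x)$,
\[
w(\bot,0)-w(x,0)\geq 2-2(1-v(x))^2-v(x)\geq v(x).
\]
In the same way, $w(\top,1)-w(x,1)\geq1-v(x)$. This proves b).

For c), suppose $g_n(x)>0$ and choose $x'$ as in \eqref{eq:match}. Then
\[
r_{n+1}-d(x',x_{n+1})\geq r_n-d(x,x_n)+\delta_n.
\]
As $r_n-d(x,x_n)>0$, squaring gives $g(x')-g(x)>\delta_n^2\geq4|v(x')-v(x)|$. For each $t\in[0,1]$, the function $\xi\mapsto2(\xi+t-1)^2$ is $4$-Lipschitz on $[0,1]$. Hence $w(x',t)>w(x,t)$.

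For d), take $t=0$ if $v(x')\geq v(x)$, and $t=1$ otherwise. In both cases the quadratic term of $w$ is no larger at $x'$ than at $x$.\qed

\subsection{Proof of part 1) of Theorem \ref{thm:bayes}}\label{app:bayes1}
Let $\mathbb{T}=\mathbb{R}/\mathbb{Z}$ carry Lebesgue measure, and fix an irrational number $\theta$. Functions on $\mathbb{T}$ are identified when they agree almost everywhere, and $\bar{f}$ denotes the integral of $f$. Call a measurable $f:\mathbb{T}\to\{0,1\}$ \textbf{sparse} if $f(t)f(t+\theta)=0$. We have
\begin{equation}\label{eq:sparse}
\bar{f}<\tfrac12\ \text{ for every sparse }f,\qquad\text{and}\qquad\sup\{\bar{f}:f\text{ is sparse}\}=\tfrac12.
\end{equation}
Indeed, a sparse $f$ with $\bar{f}\geq1/2$ would satisfy $f(t)+f(t+\theta)=1$. It would then be invariant under the ergodic rotation by $2\theta$, hence constant, which is impossible. For the supremum, let $0<\eta<1/2$ and choose $n\geq1$ such that $n\theta$ is within $\eta$ of $1/2$ modulo $1$. The indicator of $\{t:nt\bmod 1\in(0,1/2-\eta)\}$ is sparse and has integral $1/2-\eta$.

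\paragraph{Part 1)} Here we define the game. A type of player $i$ consists of a label in $\{X,P,Z\}$ and a point $t_i\in\mathbb{T}$. The two labels are uniform, and independent of each other and of the points. The point $t_1$ is uniform. Given $t_1$, with probability $1/4$ each, $t_2$ equals $t_1$, equals $t_1+\theta$, equals $t_1-\theta$, or is uniform. Both marginals are atomless.

A strategy is a triple $a_i=(x_i,p_i,z_i)$ of $\{0,1\}$-valued functions on $\mathbb{T}$, one for each label. Write
\[
\Lambda a_i(t)=x_i(t)+x_i(t+\theta)+p_i(t).
\]
We want the expected payoffs to be
\begin{align*}
u_1(a_1,a_2)&=\int(3z_2-2)\,\Lambda a_1+\bar{x}_1+2\bar{x}_1\bar{x}_2+\bar{p}_1\bar{p}_2,\\
u_2(a_1,a_2)&=\int(3z_1-2)\,\Lambda a_2+\bar{x}_2.
\end{align*}
The terms of $u_i$ that involve only $a_i$ add up to $-3\bar{x}_i-2\bar{p}_i$. They are produced by charging $9$ for action $1$ at label $X$, and $6$ at label $P$. Each remaining term is a positive multiple of the probability that both players choose $1$ and the type profile lies in a given set. For example, $\int z_2(t)x_1(t+\theta)\,\mathrm{d}t$ is $36$ times this probability for the set where the labels are $(X,Z)$ and $t_2=t_1-\theta$. Likewise, $\bar{x}_1\bar{x}_2$ is $36$ times this probability for the set where the labels are $(X,X)$ and $t_2-t_1\notin\{0,\theta,-\theta\}$. Such a term is produced by paying player $i$ a fixed positive bonus on that set when both players choose $1$. The resulting ex post payoffs take finitely many values and have strategic complementarities.

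Since $\int\Lambda a_1=2\bar{x}_1+\bar{p}_1$, we can rewrite the payoff of player 1 as
\begin{equation}\label{eq:u1}
u_1(a_1,a_2)=\int(3z_2-2+\bar{p}_2)\,\Lambda a_1+\varepsilon(a_2)\,\bar{x}_1,\qquad\text{where }\varepsilon(a_2)=1+2\bar{x}_2-2\bar{p}_2.
\end{equation}

\paragraph{Part 2)} Let $C_1$ consist of all strategies $(0,0,z)$, and let $C_2$ consist of all strategies $(0,p,z)$ with $p$ sparse. We claim that $C_1\times C_2$ is self-supporting. Against $(0,0,0)\in C_2$, player 1 receives $-3\bar{x}_1-2\bar{p}_1$, so every strategy in $C_1$ is a best response. Now let $p$ be sparse. Against $(0,0,p)\in C_1$, player 2 receives
\[
\int(3p(t)-2)\,p_2(t)\,\mathrm{d}t+3\int\big(p(t)+p(t-\theta)-1\big)\,x_2(t)\,\mathrm{d}t,
\]
which is maximized by $p_2=p$ and $x_2=0$. So every strategy in $C_2$ is a best response to a strategy in $C_1$.

\paragraph{Part 3)} We claim that every $a_2=(x,p,z)$ with $\varepsilon(a_2)\leq0$ is dominated relative to $A_1$. Let
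\[
B=\{t:x(t)=0\text{ and }p(t)=p(t-\theta)=1\}.
\]
Suppose $B$ is null. Then $\bar{x}\geq\int p(t)p(t-\theta)\,\mathrm{d}t\geq2\bar{p}-1$, so $\varepsilon(a_2)\geq\bar{x}$. This forces $\bar{x}=0$, and so $p$ is sparse. But then $\varepsilon(a_2)=1-2\bar{p}>0$ by \eqref{eq:sparse}, a contradiction.

Hence $B$ has positive measure. Intersecting it with a short arc, we find a set $E\subseteq B$ of positive measure that is disjoint from $E-\theta$. The triple
\[
a_2'=\big(x+\mathbf{1}_E,\ p-\mathbf{1}_E-\mathbf{1}_{E-\theta},\ z\big)
\]
is a strategy, and $\Lambda a_2'=\Lambda a_2$. Against every $a_1$, its payoff exceeds that of $a_2$ by the measure of $E$. This proves the claim. Consequently, $R^1=A_1\times\{a_2:\varepsilon(a_2)>0\}$ is a nested reduction of $A$.

\paragraph{Part 4)} Suppose $C_2\subseteq R_2\subseteq R_2^1$. We claim that
\begin{equation}\label{eq:dom}
a_1\prec_{R_2}a_1'\quad\text{if and only if}\quad\Lambda a_1'=\Lambda a_1\ \text{ and }\ \bar{x}_1'>\bar{x}_1.
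\end{equation}
The ``if'' direction follows from \eqref{eq:u1}. For the converse, put $f=\Lambda a_1'-\Lambda a_1$, let $z$ be the indicator of $\{f<0\}$, and let $p$ be sparse. The function $3z-2+\bar{p}$ is at least $1$ where $f<0$ and at most $-1$ elsewhere. Since $(0,p,z)\in R_2$, dominance and \eqref{eq:u1} give
\[
0<-\int|f|+(1-2\bar{p})(\bar{x}_1'-\bar{x}_1).
\]
This implies $\bar{x}_1'>\bar{x}_1$. Letting $\bar{p}$ approach $1/2$, as \eqref{eq:sparse} allows, we also obtain $f=0$.

\paragraph{Part 5)} Let $a_1^*=(0,1,0)$, so that $\Lambda a_1^*=1$. By Parts 2) and 4), in every elimination sequence whose first step leads to $R^1$, the set of strategies that dominate $a_1^*$ from that point on is
\[
D=\big\{(x,p,z):x\text{ is sparse},\ \bar{x}>0,\ p(t)=1-x(t)-x(t+\theta)\big\}.
\]
By \eqref{eq:sparse} and \eqref{eq:dom}, $D$ is non-empty and each of its elements is dominated by another relative to $R_2^1$. So the second round of a nested sequence can remove either $D\cup\{a_1^*\}$ or just $D$. In the first case the maximal reduction omits $a_1^*$. In the second case no strategy that could dominate $a_1^*$ is left, so $a_1^*$ survives. Hence $\mathcal{E}^n$ is order dependent.\qed

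\subsection{Proof of part 2) of Theorem \ref{thm:bayes}}\label{app:bayes2}
Let $j$ denote the opponent of $i$. The set $B_i=\{\phi\in L^\infty(\mu_i):0\leq\phi\leq1\}$ is convex and weak* compact, and its set of extreme points is $A_i$. Terms of $u_i$ that do not depend on $a_i$ have no effect on dominance, so we drop them. By absolute continuity, $u_i$ then extends to $B_i\times B_j$ as
\[
u_i(\phi,\psi)=\int\phi\,W_i(\psi)\,\mathrm{d}\mu_i,\qquad W_i(\psi)(s)=h_i(s)+\int k_i(s,t)\psi(t)\,\mu_j(\mathrm{d}t),
\]
for some $h_i\in L^1(\mu_i)$ and $k_i\in L^1(\mu_i\otimes\mu_j)$. The map $W_i$ is continuous from the weak* topology of $B_j$ to the norm topology of $L^1(\mu_i)$. This is clear when $k_i$ is a finite sum of products of integrable functions of one variable. Such sums are dense in $L^1(\mu_i\otimes\mu_j)$, and the general case follows by uniform approximation. In particular, $u_i$ is jointly continuous.

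For $K\subseteq B_j$, let $\cco K$ be its closed convex hull, and let $\BR_i(K)$ be the set of $\phi\in B_i$ that maximize $u_i(\cdot,\psi)$ for some $\psi\in K$. If $K$ is compact, so is $\BR_i(K)$. Let $R$ be a maximal nested reduction. Since $\hat{R}^u\subseteq R$, it suffices to show that $R\subseteq\hat{R}^u$, and we may assume $R\neq\emptyset$.

\paragraph{Part 1)} We claim that $R_i\subseteq\BR_i(\cco R_j)$. Suppose this fails for some $a\in R_i$, and put $F(\phi,\psi)=u_i(\phi,\psi)-u_i(a,\psi)$. By compactness and continuity, there is a $\delta>0$ such that $\max_{\phi\in B_i}F(\phi,\psi)\geq2\delta$ for all $\psi\in\cco R_j$. The set $W_i(R_j)$ is totally bounded, so there is a finite $Y\subseteq R_j$ such that every point of $W_i(R_j)$ is within $\delta$ of $W_i(Y)$.

By the minimax theorem, $F$ has a saddle point $(\phi^*,\psi^*)$ on $B_i\times\cco Y$. Thus $\phi^*$ is a best response to $\psi^*$, and $F(\phi^*,y)\geq2\delta$ for all $y\in Y$. Since $\mu_i$ is atomless and $Y$ is finite, Lyapunov's convexity theorem gives a $b\in A_i$ with $u_i(b,y)=u_i(\phi^*,y)$ for all $y\in Y$. As $|b-a|\leq1$, the choice of $Y$ implies $F(b,y)\geq\delta$ for all $y\in R_j$. So $b$ dominates $a$ relative to $R_j$. Moreover, $b$ is a best response to $\psi^*$, which is a convex combination of $Y$. It is therefore undominated relative to every set that contains $Y$, and it was never removed. Hence $b\in R_i$, which contradicts the maximality of $R$.

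\paragraph{Part 2)} Pairs of closed convex subsets of $B_1$ and $B_2$ form a complete lattice under inclusion, and the map
\[
(K_1,K_2)\mapsto\big(\cco\BR_1(K_2),\ \cco\BR_2(K_1)\big)
\]
is monotone. By Part 1), it sends $(\cco R_1,\cco R_2)$ to a pair at least as large. By Tarski's theorem, it has a fixed point $(K_1,K_2)$ with $K_i\supseteq\cco R_i$. Put $C_i=A_i\cap\BR_i(K_j)$. Then $R_i\subseteq C_i$.

Every extreme point $\phi$ of $K_i$ belongs to $C_i$. Indeed, $K_i$ is the closed convex hull of the compact set $\BR_i(K_j)$. By Milman's converse to the Krein--Milman theorem, $\phi\in\BR_i(\{\psi\})$ for some $\psi\in K_j$. The set $\BR_i(\{\psi\})$ is contained in $K_i$, so $\phi$ is one of its extreme points. It is also a face of $B_i$, so $\phi$ is an extreme point of $B_i$, that is, $\phi\in A_i$.

Finally, suppose some $a\in C_i$ is dominated by $b\in A_i$ relative to $C_j$. The continuous affine function $u_i(b,\cdot)-u_i(a,\cdot)$ attains its minimum over $K_j$ at an extreme point, which lies in $C_j$. So it is positive on all of $K_j$, contradicting $a\in\BR_i(K_j)$. Thus $C_1\times C_2$ is self-supporting, and $R\subseteq C_1\times C_2\subseteq\hat{R}^u$.\qed

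\newpage

\end{document}
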